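# MODAL ADDITIVE MODELS IN POLYNOMIAL TIME: STRUCTURE IDENTIFICATION WITH A DIMENSION-FREE ORACLE INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A modal additive model splits $d$ covariates into unknown groups and fits one component per group by maximizing a penalized modal risk. The risk is not concave and the number of partitions is superexponential, so existing theory concerns a maximizer that is not known to be efficiently computable. We give an annealed stepwise search that runs in polynomial time for each fixed bound $k$ on the group size. For independent covariates and an arbitrary response, its penalized modal loss is within a factor $O(k^2)$ of the optimum. The factor does not depend on the dimension, the number of groups, or the amplitude and resolution of the components. The same inequality holds for the excess risk under heavy-tailed noise. It yields nearly optimal rates and exact structure recovery from a sample size nearly linear in $d$. The proof shows that the criterion has no poor local optimum in a neighbourhood whose radius is an absolute constant. A second algorithm covers dependent covariates with a density bounded above and below.

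*2020 Mathematics Subject Classification.* Primary: 68T05; Secondary: 62G08, 62G35.

*Key words and phrases.* Structure identification, modal regression, additive model, local search, oracle inequality.

## 1. Introduction

Nonparametric regression in high dimension requires structure. A group additive model assumes that the covariates fall into small disjoint groups that contribute separately to the response. It allows interactions, and its rate of convergence is governed by the size of the groups. The groups are rarely known, and Pan and Zhu [17] proposed to select them by penalized least squares.

Gong, Xu and Chen [10] replaced least squares by the kernel modal risk of [7] in order to resist outliers and heavy tails. Their modal additive model (MAM) maximizes this risk jointly over the partition and the components. Their consistency theorems concern the global maximizer. Their implementation combines half-quadratic iterations with stepwise selection, and has no guarantee of approaching it. Whether robust structure identification is possible in polynomial time was thus left open.

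Earlier work treats parts of this question. Minimax theory is available for unknown groupings [6], for additive models with dependent designs [8], and for general function classes under corruption [15]. Landscape results for bounded losses concern linear models [16]. For squared loss and independent covariates, selecting the groups is a hypergraph partitioning problem [3], and explicitly given graphs can be split into small pieces nearly optimally [11, 14]. The modal loss has no orthogonal decomposition that would give such a reduction. The closest agnostic result is due to Bogdanov and Wang [3]. With query access to the response, they approximate the best partition into $p$ parts within a factor $O(pd^2)$, in Hamming distance or an $L^r$ norm. Groups of size at most $k$ force $p\ge d/k$.

To our knowledge, this paper gives the first polynomial-time method for the MAM problem with a dimension-free guarantee. It uses only random samples. The contributions are as follows.

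- We show that one type of stepwise move eliminates all poor local optima near a good model (Theorem 4.1). The main tool is a dimension-free stability theorem for group additive structures (Proposition 2).
- We combine this move with a decreasing bandwidth and prove an oracle inequality with factor $O(k^2)$ (Theorem 4.2). Learning rates and selection consistency follow for the computed estimator (Theorem 4.3).
- We extend the guarantee to dependent covariates (Theorem 5.1).

Several ideas are borrowed. Decreasing the bandwidth is graduated non-convexity [2]. Freezing coordinates is the basis of anchored decompositions [13]. Summing exchange inequalities over the parts of an optimal solution is standard in local search [1], and [11] uses local search to split graphs. Algorithm 2 alternates an unconstrained step with an approximate projection, as in [12].

Section 2 fixes notation and Section 3 defines the estimator. Section 4 states the main results. Section 5 treats computation and dependent covariates, and Section 6 concludes. The longer proofs are in the appendix.

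## 2. Preliminaries

### 2.1. Modal regression

We observe $n\ge2$ independent copies $(X_i,Y_i)$ of $(X,Y)$. Each covariate is discretized into $\beta\ge2$ bins of positive probability, so $X\in\{1,\dots,\beta\}^d$. Put
$$\ell(t)=1-e^{-t^2/2},\qquad \rho(t)=\min(t^2,1),\qquad [U]=\mathbb E\rho(U),\qquad [U\mid V]=\mathbb E(\rho(U)\mid V).$$
Then $\rho/3\le\ell\le\rho$, and $[\,\cdot\,]^{1/2}$ satisfies the triangle inequality. With the Gaussian kernel and bandwidth $\sigma$, the modal risk is
$$\mathcal R^\sigma(f)=\frac{1-\mathbb E\,\ell((Y-f(X))/\sigma)}{\sqrt{2\pi}\,\sigma}.$$
Maximizing it is the same as minimizing the *modal loss* $\mathbb E\,\ell((Y-f(X))/\sigma)$.

The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.2. Group additive structures

For a partition $G$ of $\{1,\dots,d\}$, let $\mathcal F_G$ be the space of functions $f(x)=\sum_{u\in G}f_u(x_u)$. Each component $f_u$ is an arbitrary real *table* with $\beta^{|u|}$ entries. Tables take the place of the ridge-penalized networks in [10]. The complexity measure of [10, 17],
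$$\mathcal C(G)=\sum_{u\in G}\beta^{|u|},$$
is then exactly the number of parameters. Its minimum is $d\beta$, attained by the partition into singletons.

Fix $k\geq 1$. A *model* $(G,f)$ consists of a partition with groups of size at most $k$, together with its tables.

## 3. Annealed stepwise search for structure identification

At bandwidth $s$, the MAM criterion in loss form is
$$\mathcal L_s(H,g)=\frac1n\sum_{i=1}^n\ell\Big(\frac{Y_i-g(X_i)}s\Big)+\mu\,\mathcal C(H).$$

**Definition 3.1.** A *detachment* of a model $(H,g)$ is specified by a set $u$ with $1\le|u|\le k$, an *anchor* $z_u\in\{1,\dots,\beta\}^u$, and a table $h$ on $u$. It produces the partition $H^u=\{u\}\cup\{v\setminus u:v\in H,\ v\not\subseteq u\}$ and the function
$$h(x_u)+\sum_{v\in H,\ v\not\subseteq u}g_v(z_{u\cap v},x_{v\setminus u}).$$

Thus the variables of $u$ are frozen in the old components and receive a new component of their own. If $u\in H$, the move simply refits that component.

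Let $M\ge\sigma$ bound the sup norm of the functions with which we compete. Set $J=\lceil\log_2(nM/\sigma)\rceil$ and $s_0=2^J\sigma$. A detachment is *admissible at scale $s$* if $h$ takes values in $(s/n)\mathbb Z$ and
$$\|h\|_\infty\le\sum_{v\in H,\ v\subseteq u}\|g_v\|_\infty+4s_0 .$$

**Algorithm 1: Annealed stepwise search**

1. Start from the singleton partition with zero tables.
2. For $s=s_0,s_0/2,\dots,\sigma$: while some admissible detachment lowers $\mathcal L_s$ by more than $1/n$, perform it.
3. Return the current model as $(\hat G,\hat f)$, unless its penalty $\mu\mathcal C$ exceeds $1$. In that case return the initial model.

Two structural facts underlie the analysis. The first concerns the penalty.

**Proposition 1.** *For any partitions $G$ and $H$,*
$$\sum_{u\in G}\{\mathcal C(H)-\mathcal C(H^u)\}\ge\mathcal C(H)-\mathcal C(G).$$

*Proof.* The new groups cost $\mathcal C(G)$ in total. If $v\in H$ lies inside one $u\in G$, detaching that $u$ saves $\beta^{|v|}$. Otherwise $v$ meets at least two groups of $G$, and each of them saves at least $\beta^{|v|}/2$. ∎

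The second says that two models can be close in modal loss only if their difference has small components.

**Proposition 2.** *There is an absolute constant $\eta_0>0$ with the following property. Let the coordinates of $X$ be independent, let $G,H$ be any partitions, and let $q\in\mathcal F_G+\mathcal F_H$ satisfy $[q]\le\eta_0$. Then*
$$q=q_0+\sum_{u\in G}a_u(x_u)+\sum_{v\in H}b_v(x_v)\tag{1}$$
*for a constant $q_0$ and tables $a_u,b_v$ such that*
$$\rho(q_0)+\sum_u[a_u]+\sum_v[b_v]\le C[q].$$

The constant depends neither on the number of groups nor on their sizes, and nothing is assumed about the magnitude of $q$.

## 4. Theoretical assessment

**Assumption 1.** The coordinates of $X$ are independent. Their distributions are unknown.

**Assumption 2.** $Y=T+\xi$, where, for a sufficiently small absolute constant $c_0$,
$$\mathbb E\big(\ell'(\xi/\sigma)\mid X\big)=0,\qquad[\xi/\sigma\mid X]\le c_0/k^2 .$$

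The target $T$ is any random variable, and may depend on $\xi$. We measure error by
$$\mathcal E(f)=[(T-f(X))/\sigma].$$

**Remark 1.** Assumption 2 always holds with $T=Y$ and $\xi=0$. Then $\mathcal E$ is the modal loss up to a factor 3. One can also take $T$ to be the mode of the kernel-smoothed conditional density. The first condition is then automatic, and the second says that the bandwidth covers most of the noise. No moments are required. For example, conditionally Cauchy noise with bounded, covariate-dependent scale qualifies once $\sigma$ is large enough. So does any noise independent of $X$, after a constant shift.

The next proposition compares an arbitrary model with a good one. We state it for $\sigma=1$; other bandwidths follow by scaling.

**Proposition 3.** *Let Assumptions 1 and 2 hold with $\sigma=1$. Let $(G,f)$ and $(H,g)$ be models with $\eta=[f-g]\le\eta_0$. There is a list of at most $2d+1$ detachments $g\mapsto g+m_j$ with random anchors, determined by the two models and the law of $X$, with the following properties.*

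*(a) The list has one detachment of each $u\in G$, and its other members leave $H$ unchanged. Each new table satisfies $\|h\|_\infty\le\sum_{v\subseteq u}\|g_v\|_\infty+2\|f\|_\infty+2$.*

*(b) Write $\mathbb E_z$ for the average over anchors, and let*
$$\Xi(x,y)=\sum_j\mathbb E_z\{\ell(y-g(x))-\ell(y-g(x)-m_j(x))\}.$$
*Then $\mathbb E\,\Xi\ge c\eta-Ck^2\mathcal E(f)$, and $\mathbb E|\Xi|^r\le r!\,(Ck)^r\eta$ for all integers $r\ge2$.*

**Theorem 4.1.** *Let Assumptions 1 and 2 hold. Suppose that no detachment of $(H,g)$ lowers $\mathbb E\,\ell((Y-g)/\sigma)+\mu\mathcal C(H)$, where $\mu\ge0$. Then every model $(G,f)$ with $[(f-g)/\sigma]\le\eta_0$ satisfies*
$$\mathcal E(g)+\mu\mathcal C(H)\le C\{k^2\mathcal E(f)+\mu\mathcal C(G)\}.$$

*Proof.* Scale to $\sigma=1$ and sum the optimality conditions over the list in Proposition 3. By Proposition 1, $\mathbb E\,\Xi+\mu\mathcal C(H)\le\mu\mathcal C(G)$. Now use part (b) and $\mathcal E(g)\le2\mathcal E(f)+2\eta$. ∎

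Annealing keeps the search inside this neighbourhood, which gives the main result. For $0<\alpha<1$, write $L=\log(ndM/(\sigma\alpha))$.

**Theorem 4.2.** *Let Assumptions 1 and 2 hold, and let $\mu\ge C_0k^2L/n$ for a sufficiently large absolute constant $C_0$. Algorithm 1 uses $(d\beta)^{O(k)}\,\mathrm{poly}(n,\log(M/\sigma))$ arithmetic operations and kernel evaluations. With probability at least $1-\alpha$,*
$$\mathcal E(\hat f)+\mu\,\mathcal C(\hat G)\le C\min_{(G,f):\,\|f\|_\infty\le M}\big\{k^2\mathcal E(f)+\mu\,\mathcal C(G)\big\}.\tag{2}$$

**Remark 2.** With $T=Y$, the algorithm minimizes the penalized population modal loss up to a factor $O(k^2)$, for every conditional law of $Y$. It therefore tolerates a fraction of order $k^{-2}$ of arbitrary responses, however large $d$ and $\beta$ are.

Selecting the partition with a convex loss cannot achieve this. Take $k=2$, $\sigma=1$ and uniform covariates. Let $f=\chi(x_1)\chi(x_2)$ with $\chi$ a balanced sign function, and let $Y=f(X)+A\,\mathbf 1\{X_1=X_3=1\}$. As $A\to\infty$, any coercive loss, including Huber's, forces the group $\{1,3\}$. The error is then bounded below by an absolute constant, although only a fraction $\beta^{-2}$ of the responses is corrupted.

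We next consider smooth components. Let $\tilde X\in[0,1]^d$ have independent coordinates, and obtain $X$ from $\beta$ equal bins. For a function $h$ on $[0,1]^d$, define
$$S_{ij}(h)=\big[\{h(\tilde X)-h(\tilde X^i)-h(\tilde X^j)+h(\tilde X^{ij})\}/\sigma\big],$$
where the superscripts mark the coordinates taken from one independent copy of $\tilde X$.

**Theorem 4.3.** *Let $Y=f^*(\tilde X)+\xi+O$, where $\xi$ is as in Assumption 2 and $O$ is arbitrary with $\mathbb P(O\ne0)\le\pi$. Suppose that $\|f^*\|_\infty\le M$ and $f^*=\sum_{u\in G^*}f_u^*$, with $p$ groups of size at most $k$. Suppose also that $|f^*_u(x)-f^*_u(x')|\le K\|x-x'\|_\infty^\gamma$, where $0<\gamma\le1$. Take $\mu=C_0k^2L/n$.*

*(i) With probability at least $1-\alpha$,*
$$[(\hat f-f^*)/\sigma]\le r_n:=Ck^2\Big\{\pi+p\Big(\frac{K^2}{\sigma^2\beta^{2\gamma}}+\frac{\beta^kL}n\Big)\Big\}.$$

*(ii) Let $\lambda\ge256r_n$, and suppose that the pairs with $S_{ij}(f^*)\ge\lambda$ connect each group of $G^*$. Estimate all $S_{ij}(\hat f)$ from $C\lambda^{-1}\log(2d/\alpha)$ further unlabelled points, and join $i$ to $j$ if the estimate exceeds $\lambda/4$. With probability at least $1-2\alpha$, the connected components are exactly the groups of $G^*$.*

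**Remark 3.** For fixed $k$ and $K/\sigma$, the choice $\beta\asymp n^{1/(2\gamma+k)}$ gives
$$r_n=O\big(\pi+p\,n^{-2\gamma/(2\gamma+k)}L\big).$$
Up to the logarithm, each group contributes the optimal rate for one $k$-variate function [18]. The required sample size is nearly linear in $d$, although there are of order $d^k$ candidate groups. If $G^*$ is the intrinsic, that is, the finest, structure of $f^*$, the connectivity condition holds for some $\lambda>0$.

## 5. Optimization

The quantity $\mathcal L_s-\mu d\beta$ is nonnegative and starts at most $1$. It rises by at most $1$ when $s$ is halved. Algorithm 1 therefore makes at most $n(J+1)$ moves.

To find a move, enumerate the at most $(d\beta)^k$ pairs $(u,z_u)$. The entries of $h$ can then be optimized separately, since each observation involves only one of them. Each entry minimizes a sum $\sum_i\ell((r_i-t)/s)$ over the grid points $t$ of an interval, where the $r_i$ are partial residuals. This sum is concave on every interval that stays at distance more than $s$ from all $r_i$. It suffices to test the two extreme grid points and the $O(n^2)$ grid points within $2s$ of a residual. This proves the operation count in Theorem 4.2.

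The exponent must grow with $k$ unless sparse parities with noise can be learned much faster than is known, since that problem is a special case with $\beta=2$.

For dependent covariates we use Algorithm 1 as a projection step. Let $Q$ be the uniform law on $\{1,\dots,\beta\}^d$. Let $W$ be the span of the functions of at most $2k$ coordinates, and put $\mu'=\mu/(\kappa k^2)$ for a given $\kappa\ge1$.

**Algorithm 2: Dependent covariates**

Start from the singleton partition with zero tables. One round at scale $s$ replaces the current model $(H,g)$ as follows.

1. On a fresh sample, compute the weights $w_i(x)$ with which least squares regression on $W$ predicts at $x$.
2. Define $\hat q(x)$ as a maximizer, to within $\mu'$, of
$$t\mapsto\sum_iw_i(x)\exp\{-(Y_i-g(X_i)-t)^2/(2s^2)\}.$$
3. Run Algorithm 1, with bandwidth $s$ and bound $\max(M,s)$, on synthetic covariates drawn from $Q$ with responses $g+\hat q$.

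Begin at the smallest scale $2^j\sigma\ge M/\sqrt\mu$, and halve it after each round until $\sigma$ is reached. Then perform $\lceil\log(1/\mu)\rceil$ more rounds at scale $\sigma$.

**Theorem 5.1.** *Suppose that the law of $X$ lies between $\kappa^{-1}Q$ and $\kappa Q$. Let $Y=T+\xi$, where $\xi$ is independent of $X$ and $\mathbb E\ell'(\xi/\sigma)=0$; the case $\xi=0$ is allowed. Let $\mu>0$, and let $(G,f)$ be a model with $\|f\|_\infty\le M$ and*
$$[\xi/\sigma]+\mathcal E(f)+\mu\mathcal C(G)\le c(k\kappa)^{-6}.$$
*With sample size and time polynomial in $(d\beta)^k$, $\kappa$, $1/\mu$, $1/\alpha$ and $\log(M/\sigma)$, Algorithm 2 returns a model that satisfies, with probability at least $1-\alpha$,*
$$\mathcal E(\hat f)+\mu\mathcal C(\hat G)\le C\kappa^2\{k^2\mathcal E(f)+\mu\mathcal C(G)\}.$$

## 6. Conclusion

For bounded group size, the partition and the components of a modal additive model can be learned jointly in polynomial time, with an approximation factor that does not grow with the dimension. We do not know whether $k^2$ is the best such factor. The results are informative when the bandwidth covers most of the noise. For noise that is both skewed and covariate-dependent, they therefore concern the smoothed conditional mode and do not address the limit $\sigma\to0$.

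## Appendix

### A. Basic lemmas

Write $U^\flat=U\mathbf 1\{|U|\le1\}$, so that $[U]=\mathbb E(U^\flat)^2+\mathbb P(|U|>1)$.

**Lemma A.1.** *If the $U_j$ are independent, then $[\sum_jU_j]\le\sum_j[U_j]+(\sum_j\mathbb EU_j^\flat)^2$.*

*Proof.* The left side is at most $\sum_j\mathbb P(|U_j|>1)+\mathbb E(\sum_jU_j^\flat)^2$. ∎

**Lemma A.2** (Finner [9]). *Let $\Psi_j\ge0$ be functions of independent random elements, each of which is an argument of at most $r$ of the functions. Then $\mathbb E\prod_j\Psi_j\le\prod_j(\mathbb E\Psi_j^r)^{1/r}$.*

**Lemma A.3** (Bernstein; see [4, Theorem 2.10]). *Suppose that $\mathbb E|U|^r\le r!\,b^r\eta$ for all integers $r\ge2$. With probability at least $1-e^{-t}$, the mean of $n$ independent copies of $U$ is at least $\mathbb EU-2b\sqrt{\eta t/n}-bt/n$.*

**Lemma A.4.** *Let the $y_w$ be finitely many independent centred variables, divided into disjoint classes $I$. Suppose that $\sum_w\mathbb Ey_w^2\le D\le\min(\theta,\,t\sqrt\theta/2)$. Then*
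$$\sum_I\mathbb P\Big(\Big|\sum_{w\in I}y_w\Big|>t\Big)\le\sum_w\mathbb P(|y_w|>\sqrt\theta)+112\,t^{-4}\theta D.$$

*Proof.* Replace $y_w$ by $y_w\mathbf 1\{|y_w|\le\sqrt\theta\}$, at the cost of the first term. The truncated sum over $I$ has mean at most $D/\sqrt\theta\le t/2$ in absolute value. Its fourth central moment is at most $3V_I^2+4\theta V_I\le7\theta V_I$, where $V_I=\sum_{w\in I}\mathbb Ey_w^2$. Apply Markov's inequality and sum over $I$. ∎

**Lemma A.5.** *Suppose that $\mathbb E\ell'(\xi)=0$ and $[\xi]\le\nu$. Then $\bar\ell(t)=\mathbb E\{\ell(\xi+t)-\ell(\xi)\}$ satisfies $|\bar\ell-\ell|\le C\sqrt\nu\,\rho$.*

*Proof.* The functions $\ell$ and $\ell''$ are bounded and Lipschitz. Hence $\bar\ell-\ell$ and its second derivative are bounded by $C\,\mathbb E\min(|\xi|,1)\le C\sqrt\nu$. Moreover, $\bar\ell-\ell$ and its first derivative vanish at $0$. ∎

### B. Proof of Proposition 2

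We prove the proposition together with a trichotomy, from which the moves will be built.

**Minimal representations.** Let $D_0(q)$ be the infimum of $\sum_u[a_u]+\sum_v[b_v]$ over all representations (1). A set belonging to both $G$ and $H$ counts as two indices.

The infimum is attained. Along a subsequence of a minimizing sequence, each table entry converges or tends to infinity in absolute value. The representations form a finite-dimensional affine space, whose projection onto the convergent entries is closed. Some representation therefore has the limiting values in those entries, and it is minimal because $\rho\le1$.

Fix a minimal representation and put $D=D(q)=D_0(q)+\rho(q_0)$. A *cell* is a nonempty set $w=u\cap v$ with $u\in G$ and $v\in H$. For a cell, put $e_w=[a_u\mid X_w]+[b_v\mid X_w]$. We claim that
$$\mathbb Ea_u^\flat=\mathbb Eb_v^\flat=0,\qquad\mathbb E(a_u^\flat\mid X_w)=\mathbb E(b_v^\flat\mid X_w),\qquad e_w\le5[a_u+b_v\mid X_w].\tag{3}$$

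To see this, note that $\rho(a-t)\le(a-t)^2\mathbf 1\{|a|\le1\}+\mathbf 1\{|a|>1\}$, with equality at $t=0$. We may move a constant $t$ from one table into $q_0$. We may also move $t\mathbf 1\{X_w=x_w\}$ from $a_u$ into $b_v$. In both cases the quadratic majorant must be stationary at $t=0$, which gives the two identities.

Given $X_w=x_w$, the variables $a_u$ and $b_v$ are independent. Use the second transfer with $t=-b'$, where $b'$ is an independent conditional copy of $b_v$, and average over $b'$. This gives
$$e_w\le[a_u+b'\mid X_w]+[b_v-b'\mid X_w]\le5[a_u+b_v\mid X_w],$$
which completes (3).

By (3) and Lemma A.1, any subsum of the terms in (1) has $[\,\cdot\,]\le3D$. Likewise $[q-q_0]\le2D_0(q)$, and hence
$$[q]\le3D,\qquad D\le5D_0(q)+2[q].\tag{4}$$

**Lemma B.1.** *There is an absolute constant $d_0>0$ such that, if $D\le d_0$, then $D\le C[q]$ and one of the following holds.*

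*(I) The function $U=q_0+\sum_ua_u^\flat+\sum_vb_v^\flat$ satisfies $\mathbb E\,U\ell'(q)\ge cD$.*

*(II) There are events $A_u$ determined by $X_u$, for $u\in G$, with $\sum_u\mathbb P(A_u)\le CD$ and $\sum_u\mathbb E\rho(q)\mathbf 1_{A_u}\ge cD$.*

*(III) There are events $B_v$ determined by $X_v$, for $v\in H$, with $\sum_v\mathbb P(B_v)\ge cD$, such that $|b_v|>1$ and $[q-b_v\mid X_v]\le1/25$ on $B_v$.*

*Proof.* We may assume $D>0$. Put $\Pi=\sum_u\mathbb P(|a_u|>1)+\sum_v\mathbb P(|b_v|>1)$. We choose small absolute constants $\epsilon$, $\theta$ and $d_0$, in this order.

*Case 1: $\Pi\le\epsilon D$.* If $u$ and $v$ meet in $w$, then (3) and conditional independence give
$$\mathbb Ea_u^\flat b_v^\flat=\mathbb E\{\mathbb E(a_u^\flat\mid X_w)^2\}\ge0.$$
All other cross terms in $\mathbb EU^2$ vanish. Thus $D/2\le D-\Pi\le\mathbb EU^2\le2D$. Each of the two sums in $U$ has independent centred terms bounded by $1$, so $\mathbb EU^4\le CD$. Jensen's inequality, under the law weighted by $U^2$, gives
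$$\mathbb E\,U\ell'(U)=\mathbb EU^2e^{-U^2/2}\ge\mathbb EU^2\exp\Big(-\frac{\mathbb EU^4}{2\,\mathbb EU^2}\Big)\ge c_1D,$$
where $c_1$ does not depend on $\epsilon\le1/2$.

We have $q=U$ outside an event of probability at most $\Pi$, and $|\ell'|\le1$. Therefore $\mathbb E\,U\ell'(q)\ge(c_1-2\sqrt{2\epsilon})D$. This is (I) for small $\epsilon$. Since $(\ell')^2\le\rho$, the Cauchy–Schwarz inequality also gives $[q]\ge cD$.

For the remaining cases, put
$$F_w=\{e_w>\theta\},\qquad\Pi'=\sum_w\mathbb P(F_w),\qquad A_u=\{|a_u|>1\}\cup\bigcup_{w\subseteq u}F_w.$$
The cells are disjoint, so the $F_w$ are independent. Bessel's inequality gives, for any function $\Psi$ of $X_u$,
$$\sum_{w\subseteq u}\operatorname{Var}\mathbb E(\Psi\mid X_w)\le\operatorname{Var}\Psi,\tag{5}$$
and the same holds for $v$. Hence $\sum_w\operatorname{Var}e_w\le2D$. As $\mathbb Ee_w\le D\le\theta/2$, Chebyshev's inequality yields $\Pi'\le8D/\theta^2$. In particular, $\sum_u\mathbb P(A_u)\le CD$.

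*Case 2: $\Pi'\ge\epsilon D/16$.* For $w=u\cap v$, the function $q-a_u-b_v$ does not involve $X_w$ and has $[\,\cdot\,]\le3D$. By (3),
$$[q\mid X_w]\ge e_w/10-3D\ge\theta/20\quad\text{on }F_w.$$
Bonferroni's inequality gives $\sum_u\mathbb E\rho(q)\mathbf 1_{A_u}\ge\theta\Pi'/20-(\Pi')^2\ge cD$. This is (II).

*Case 3: $\Pi>\epsilon D$ and $\Pi'<\epsilon D/16$.* Call a value of $X_u$ *clean* if $[q-a_u\mid X_u]\le1/25$, and define clean values of $X_v$ in the same way. For $w=u\cap v$, set
$$y_w=[b_v\mid X_w]-[b_v],\qquad y_w'=\mathbb E(b_v^\flat\mid X_w).$$
Given $X_u$, the $b_v$ remain independent. Lemma A.1 gives
$$[q-a_u\mid X_u]\le3\Big\{D+\sum_{w\subseteq u}y_w+\Big(\sum_{w\subseteq u}y_w'\Big)^2\Big\}.$$
So $X_u$ is clean whenever $D$ and the absolute values of both sums are at most $1/225$.

Each of the families $(y_w)$ and $(y_w')$ is independent and centred. By (5), each has total variance at most $D$. Outside $F_w$ we have $|y_w|,|y_w'|\le\sqrt\theta$. Apply Lemma A.4 with $t=1/225$ to both families, and to the two families obtained by exchanging $G$ and $H$. For small $\theta$,
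$$\sum_u\mathbb P(X_u\text{ not clean})+\sum_v\mathbb P(X_v\text{ not clean})\le4\Pi'+C\theta D\le\epsilon D/2.$$

It follows that the events $\{|a_u|>1,\ X_u\text{ clean}\}$ and $B_v=\{|b_v|>1,\ X_v\text{ clean}\}$ have total probability at least $\epsilon D/2$. On these events the triangle inequality gives $[q\mid X_u]\ge16/25$ and $[q\mid X_v]\ge16/25$, respectively. If the first family carries at least half of the total, (II) holds. Otherwise (III) holds.

In both (II) and (III) we have independent events of total probability at most $CD$, and the number $Z$ of them that occur satisfies $\mathbb E\rho(q)Z\ge cD$. Since $Z\le1+\binom Z2$, we get $[q]\ge cD-(CD)^2\ge cD/2$ for small $d_0$. ∎

**Removing the condition on $D$.** Let $C_1$ be the constant in the bound $D\le C[q]$ of Lemma B.1. Choose $\eta_0$ with $(20C_1+2)\eta_0\le d_0$, and suppose that $[q]\le\eta_0$. Put $q^{(j)}=2^{-j}q$. Then $[q^{(j)}]\le\eta_0$ for all $j\geq0$, and $D_0(q^{(j)})\to0$.

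Suppose that $D_0(q^{(j+1)})\le C_1\eta_0$. Since $\rho(2t)\le4\rho(t)$, inequality (4) gives $D(q^{(j)})\le d_0$. Lemma B.1 improves this to
$$D(q^{(j)})\le C_1[q^{(j)}]\le C_1\eta_0.$$
By downward induction on $j$, Lemma B.1 applies to $q$ itself. This proves Proposition 2. ∎

### C. Proof of Proposition 3

Take a minimal representation of $q=f-g$. By Appendix B, $\eta/3\le D\le C\eta$ and the trichotomy holds.

**The moves.** For $u\in G$, an anchor $z_u$ and a number $t_u$ with $|t_u|\le1$, put
$$m_u(x)=q(x)-q(z_u,x_{-u})+t_u.$$
Then
$$g+m_u=g(z_u,x_{-u})+f_u(x_u)-f_u(z_u)+t_u.$$
This is a detachment of $u$ whose table satisfies the bound in (a). Its error is $q-m_u=q(z_u,x_{-u})-t_u$.

Call the move *plain* if $t_u=0$ and $z_u$ is an independent copy of $X_u$. A plain move leaves the law of the error unchanged, even when it splits components of $g$.

We now construct the list so that
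$$\sum_j\mathbb E\{\ell(q)-\ell(q-m_j)\}\ge cD,\tag{6}$$
where expectations include the anchors.

*In case (I)*, draw the anchors as in the plain move and take $t_u=\tau a_u^\flat(z_u)$, for a small absolute constant $\tau$. Then $q-m_u$ has the law of $q-\tau a_u^\flat$. Add the refits $m_v=\tau b_v^\flat$ for $v\in H$, and one refit by the constant $\tau q_0$. Since $\ell''\le1$, the left side of (6) is at least
$$\tau\,\mathbb E\,U\ell'(q)-\tau^2D/2\ge cD.$$

*In case (II)*, take $t_u=0$ and draw $z_u$ from the law of $X_u$ conditioned on $A_u^c$. The gain from $u$ is
$$\frac{\mathbb E\ell(q)\mathbf 1_{A_u}-\mathbb P(A_u)\,\mathbb E\ell(q)}{1-\mathbb P(A_u)}.$$
These gains sum to at least $cD-CD^2$, which gives (6) after decreasing $\eta_0$ if necessary.

*In case (III)*, use the plain moves and the refits $m_v=b_v\mathbf 1_{B_v}$. The gain from $v$ is at least $(16/75-1/25)\,\mathbb P(B_v)$, which gives (6).

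Only the refits of case (III) require an argument for (a). Fix $x_v\in B_v$, and choose $x_v'$ with $[q\mid X_v=x_v']\le\eta<1/2$. Some value $x_{-v}$ of the other coordinates satisfies both
$$|q(x_v,x_{-v})-b_v(x_v)|<1\quad\text{and}\quad|q(x_v',x_{-v})|<1,$$
because each condition has probability above $1/2$. Subtracting gives $|g_v(x_v)+b_v(x_v)-g_v(x_v')|\le2\|f\|_\infty+2$. This proves (a).

**Size of the moves.** We claim that
$$\sum_j[m_j]\le CkD,\qquad\Big|\sum_j\mathbb E\sin m_j\Big|\le Ck\sqrt D.\tag{7}$$

A plain $m_u$ is symmetric, so $\mathbb E\sin m_u=0$. It is the difference of two variables distributed as $a_u+\sum_{v\cap u\ne\emptyset}b_v$. Lemma A.1 gives
$$[m_u]\le8[a_u]+8\sum_{v\cap u\ne\emptyset}[b_v].$$
Each $v$ meets at most $k$ groups of $G$, so (7) holds for the plain moves.

Conditioning the anchors changes the two sums by at most $2\sum_u\mathbb P(A_u)\le CD$. The shifts $t_u$ change them by at most $CkD$. Here we use $|\sin(x+y)-\sin x-\sin y|\le2\rho(x)+2\rho(y)$, together with $|\mathbb E\sin(\tau a_u^\flat)|\le[a_u]$, which follows from (3). Each refit $m_v$ contributes at most $[b_v]$ to either sum. The constant refit contributes at most $D$ and $\sqrt D$, respectively. This proves (7).

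**Moments.** Let $\omega$ be an independent standard normal variable and put $\Omega=1+\omega^2$. Since $1-\ell(t)=\mathbb E_\omega e^{i\omega t}$,
$$\Xi(x,y)=\operatorname{Re}\mathbb E_\omega\, e^{i\omega(y-g(x))}\Lambda_\omega(x),\qquad\Lambda_\omega(x)=\sum_j\mathbb E_z\big(e^{-i\omega m_j(x)}-1\big).\tag{8}$$
We use the elementary bounds
$$|e^{i\omega t}-1|^2\le4\Omega\rho(t),\qquad|e^{i\omega t}-1-i\omega\sin t|\le C\Omega\rho(t).\tag{9}$$

Fix $\omega$. Let $V=\sum_jV_j$ be the real or the imaginary part of $\Lambda_\omega(X)/(C_2k\Omega)$. If $C_2$ is large, (7) and (9) give
$$(k+1)|V_j-\mathbb EV_j|\le1,\qquad(k+1)\sum_j\operatorname{Var}V_j\le\eta,\qquad|\mathbb EV|\le\sqrt\eta.$$

The function $m_u$ involves only the blocks $X_v$, $v\in H$, that meet $u$. Each block is therefore an argument of at most $k+1$ of the $V_j$. Lemma A.2, with $e^x\le1+x+x^2$ for $|x|\le1$, yields $\mathbb Ee^{\pm(V-\mathbb EV)}\le e^\eta$. Hence
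$$\mathbb E\cosh V\le e^\eta\cosh\sqrt\eta\le1+4\eta.$$
Since $|x|^r/r!\le2(\cosh x-1)$ for $r\ge2$, we obtain
$$\|\Lambda_\omega(X)\|_r\le Ck\Omega\,(r!\,\eta)^{1/r}.\tag{10}$$
By (8), $|\Xi|\le\mathbb E_\omega|\Lambda_\omega|$. Minkowski's inequality now gives the moment bound in (b).

**The mean.** Put $N=T-f(X)$, so that $Y-g=\xi+q+N$. By (9), (10) and the Cauchy–Schwarz inequality, deleting $N$ from the exponent in (8) changes $\mathbb E\,\Xi$ by at most $Ck\sqrt{\eta\,\mathcal E(f)}$.

Let $\chi=\mathbb E(e^{i\omega\xi}\mid X,\omega)$ and $\nu=c_0/k^2$. After deleting $N$ and conditioning on $X$, the exponential becomes
$$\chi e^{i\omega q}=e^{i\omega q}+(\chi-1)(e^{i\omega q}-1)+(\chi-1).$$
The three terms contribute to $\mathbb E\,\Xi$ as follows.

- The first contributes the left side of (6).
- The second contributes at most $Ck\sqrt\nu\,\eta$ in absolute value, by (9), (10) and $|\chi-1|\le2\sqrt{\Omega\nu}$.
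- The third contributes $\sum_j\mathbb E(\ell-\bar\ell)(-m_j)$, with $\bar\ell$ formed conditionally on $X$. By Lemma A.5 and (7), this is also at most $Ck\sqrt\nu\,\eta$ in absolute value.

Therefore
$$\mathbb E\,\Xi\ge(c-C\sqrt{c_0})\,\eta-Ck\sqrt{\eta\,\mathcal E(f)}.$$
For small $c_0$, Young's inequality completes the proof of (b). ∎

### D. Proofs of Theorems 4.2 and 4.3

**Proof of Theorem 4.2.** The operation count was proved in Section 5. Let $(G,f)$ attain the minimum in (2), and put
$$\Delta_T=k^2\mathcal E(f)+\mu\mathcal C(G),\qquad\Delta_Y=k^2[(Y-f)/\sigma]+\mu\mathcal C(G).$$
By step 3 of the algorithm, the left side of (2) never exceeds $2+\mu\mathcal C(G)$. We may therefore assume that $\Delta_T\le c_0$, and then $\Delta_Y\le4c_0$.

*Uniform concentration.* A move increases $\sum_v\|g_v\|_\infty$ by at most $4s_0$, and all entries lie in $(\sigma/n)\mathbb Z$. Every entry ever used thus belongs to a fixed set of at most $N_0=2^{J+4}n^2(J+1)$ numbers. Put
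$$t_H=\mathcal C(H)\log\{3dN_0(J+1)/\alpha\}\le CL\,\mathcal C(H).$$
There are at most $d^d$ partitions. Each has $\mathcal C(H)\ge d$ and carries at most $N_0^{\mathcal C(H)}$ such models. The sum of $3e^{-t_H}$ over all scales and models is therefore at most $\alpha$.

Write $\mathbb E_n$ for the sample mean. By Hoeffding's inequality and Lemma A.3, the following two bounds hold for all these scales $s$ and models $(H,g)$, with probability at least $1-\alpha$. First,
$$\big|(\mathbb E_n-\mathbb E)\,\ell((Y-g)/s)\big|\le\sqrt{\mu\mathcal C(H)}.\tag{11}$$
Second, if $\eta=[(f-g)/s]\le\eta_0$, the function $\Xi$ of Proposition 3 at scale $s$ satisfies
$$\mathbb E_n\Xi\ge\mathbb E\,\Xi-Ck\big(\sqrt{\eta t_H/n}+t_H/n\big).\tag{12}$$
For each fixed model and scale, $\Xi$ does not depend on the sample. We work on this event.

*The end of a stage.* Suppose that stage $s$ stops at $(H,g)$ with $\eta\le\eta_0$. Round the new table of each move in Proposition 3 towards zero, onto $(s/n)\mathbb Z$. This makes the move admissible and changes the empirical loss by at most $1/n$. So no unrounded move lowers $\mathcal L_s$ by more than $2/n$. Summing over the list and using Proposition 1,
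$$\mathbb E_n\Xi+\mu\mathcal C(H)-\mu\mathcal C(G)\le6d/n.$$

Insert (12), and apply Proposition 3(b) with $T=Y$, which is allowed at every scale. By Young's inequality,
$$c\eta+\mu\mathcal C(H)\le C\Delta_Y+Ck^2L\,\mathcal C(H)/n.$$
For large $C_0$, the last term is at most $\mu\mathcal C(H)/2$. Thus, for an absolute constant $C_3\ge1$,
$$\eta+\mu\mathcal C(H)\le C_3\Delta_Y.\tag{13}$$
At $s=\sigma$ we may use the given target $T$, and then (13) holds with $\Delta_T$.

*Induction over the stages.* We show that every stage begins with
$$[(f-g)/s]+\mu\mathcal C(H)\le4C_3\Delta_Y.\tag{14}$$
This holds initially, because $[f/s_0]\le n^{-2}\le\mu$ and $d\beta\le\mathcal C(G)$.

If a stage begins with (14), then (11) gives $\mathcal L_s\le C\Delta_Y^{1/2}$. The criterion only decreases during the stage. Applying (11) to the last model of the stage shows that its modal loss is at most $C\Delta_Y^{1/4}$. Consequently $\eta\le C\Delta_Y^{1/4}\le\eta_0$, provided $c_0$ is small. Hence (13) holds. Halving $s$ multiplies $\eta$ by at most $4$, which gives (14) for the next stage.

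At the last stage, $\eta+\mu\mathcal C(H)\le C_3\Delta_T\le1$, so step 3 keeps this model. Finally, $\mathcal E(\hat f)\le2\mathcal E(f)+2\eta$. ∎

**Proof of Theorem 4.3.** Take $T=f^*(\tilde X)+O$ and $f=\mathbb E(f^*(\tilde X)\mid X)$. Then $f\in\mathcal F_{G^*}$ and $\|f\|_\infty\le M$. The difference $f^*-f$ is a sum of $p$ independent centred terms, each bounded by $K\beta^{-\gamma}$. Hence
$$\mathcal E(f)\le\pi+pK^2\sigma^{-2}\beta^{-2\gamma}.$$
Also $\mathcal C(G^*)\le p\beta^k$ and $[(\hat f-f^*)/\sigma]\le\mathcal E(\hat f)+\pi$. Theorem 4.2 gives (i).

Each of the four points in the definition of $S_{ij}$ has the law of $\tilde X$. On the event in (i),
$$\big|S_{ij}(\hat f)^{1/2}-S_{ij}(f^*)^{1/2}\big|\le4\sqrt{r_n}\le\sqrt\lambda/4.$$
Pairs in different groups therefore have $S_{ij}(\hat f)\le\lambda/16$, while pairs with $S_{ij}(f^*)\ge\lambda$ have $S_{ij}(\hat f)\ge9\lambda/16$. The multiplicative Chernoff bound and a union bound over pairs give (ii). ∎

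### E. Proof of Theorem 5.1

Let $P$ be the law of the data, and mark the underlying measure by a subscript. Consider one round, scaled so that $s=1$. Put $q=f-g$, and suppose that $\eta=[q]_Q\le\eta_0$. Write $Y=f+N+\xi$ and $\delta=[N]_P$. At every scale we may take $\xi=0$ in this decomposition. At the last scale we may take the given noise.

**Approximation by $W$.** Take a minimal representation of $q$ under $Q$. Put
$$a=\sum_ua_u,\qquad\zeta_u=e^{i\omega a_u}-1,\qquad Z_a=1+\sum_u\zeta_u,\qquad R_a=e^{i\omega a}-Z_a,$$
and define $b,Z_b,R_b$ in the same way. By (3) and Proposition 2, both $\sum_u\mathbb E|\zeta_u|^2$ and $\sum_u|\mathbb E\zeta_u|$ are at most $C\Omega\eta$.

Order the groups, and let $a_{<u}$ be the sum of the terms preceding $a_u$. Then
$$R_a=\sum_u\zeta_u(e^{i\omega a_{<u}}-1).$$
Centring the $\zeta_u$ changes this sum by at most $C\Omega\eta$ and makes its terms orthogonal. Since $[a_{<u}]_Q\le C\eta$, we get $\|R_a\|_2\le C\Omega\eta$. The same holds for $R_b$.

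Rosenthal's inequality [5] gives $\|Z_a\|_{10},\|Z_b\|_{10}\le C\Omega$. By Hölder's inequality and $|R_b|\le1+|Z_b|$,
$$\|Z_aR_b\|_2^2\le\|R_b\|_2^{3/2}\big(\mathbb E|R_b|^2|Z_a|^8\big)^{1/4}\le C\Omega^4\eta^{3/2}.$$
Now $e^{i\omega(a+b)}-Z_aZ_b=R_ae^{i\omega b}+Z_aR_b$, and $Z_aZ_b$ lies in the complex span of $W$. Hence
$$\mathbb E_\omega\operatorname{dist}_{L^2(P)}(e^{i\omega q},W)^2\le C\kappa\eta^{3/2}.\tag{15}$$

**The regression step.** Regard $\Phi(t)=e^{i\omega t}$ as a unit vector in $L^2(\omega)$ with the real inner product, so that $\langle\Phi(r),\Phi(t)\rangle=1-\ell(r-t)$. Then
$$\hat\psi(x)=\sum_iw_i(x)\Phi(Y_i-g(X_i))$$
is the least squares fit of $\Phi(Y-g)$ on $W$. Let $\bar\psi$ be its population version.

Let $\varphi$ be a $Q$-orthonormal basis of $W$, of size $m=(d\beta)^{O(k)}$. By symmetry $|\varphi(x)|^2=m$ for all $x$. The eigenvalues of $\mathbb E_P\varphi\varphi^\top$ lie in $[1/\kappa,\kappa]$. The empirical Gram matrix and cross moment have mean squared errors at most $m^2/n$ and $m/n$.

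By Chebyshev's inequality, a polynomial sample size therefore ensures that $\|\hat\psi-\bar\psi\|_P^2\le\mu'$ and $\sum_i|w_i(x)|\le2\kappa m$, with the required probability in every round. The second bound also lets us compute $\hat q(x)$ by searching a grid of polynomial size around the residuals.

Put $\psi(x)=\mathbb E_\xi\Phi(\xi+q(x))$. Since $\xi$ is independent of $X$, this is $e^{i\omega q(x)}$ times a function of $\omega$ of modulus at most $1$. Projection is a contraction, so (15) gives
$$\|\bar\psi-\psi\|_P^2\le C(\delta+\kappa\eta^{3/2}).$$
By Lemma A.5 and the definition of $\hat q$, we have pointwise
$$\tfrac14\rho(q-\hat q)\le\bar\ell(q-\hat q)=\langle\psi,\Phi(q)-\Phi(\hat q)\rangle\le\mu'+\|\hat\psi-\psi\|\sqrt{2\rho(q-\hat q)}.$$
Therefore $[q-\hat q]_Q\le C\kappa(\delta+\kappa\eta^{3/2}+\mu')$.

**The projection step.** Apply Theorem 4.2 to a synthetic sample of polynomial size, with the response itself as target. The new model $(H',g')$ satisfies
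$$[f-g']_Q+\mu\mathcal C(H')\le C_4(\Delta+k^2\kappa^2\eta^{3/2}),\qquad\Delta=k^2\kappa\delta+\mu\mathcal C(G).$$
If $\eta\le c'(k\kappa)^{-4}$ for a small absolute constant $c'$, the right side is at most $C_4\Delta+\eta/8$.

Let $\Delta_Y$ and $\Delta_T$ now denote the values of $\Delta$ for $\delta=[(Y-f)/\sigma]_P$ and $\delta=\mathcal E(f)$. By hypothesis, both are at most $Cc(k\kappa)^{-4}$. For small $c$, induction shows that every scale begins with $\eta\le8C_4\Delta_Y$ and ends with $\eta\le2C_4\Delta_Y$.

At the last scale we may use $\Delta_T$. After $j$ further rounds, $\eta+\mu\mathcal C(H)\le2C_4\Delta_T+8^{-j}$. Take $j=\lceil\log(1/\mu)\rceil$ and use $\mathcal E(\hat f)\le2\mathcal E(f)+2\kappa\eta$. ∎
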